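\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbN}{\mathbb N}
\newcommand{\clL}{\mathcal L}
\newcommand{\clC}{\mathcal C}
\newcommand{\clO}{\mathcal O}
\newcommand{\clI}{\mathcal I}
\newcommand{\Id}{\mathbf 1}
\newcommand{\ex}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\p}{\partial}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Eigenvalue decay of nonautonomous Riccati operators]{Riccati operators for
nonautonomous linear parabolic equations: regularity versus eigenvalue decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

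\begin{abstract}
The differential Riccati equation is considered for a scalar parabolic equation in a
bounded $d$-dimensional domain, with constant diffusion, time-dependent
reaction-convection terms, and a uniformly finite optimal cost observing finitely many
eigenmodes of the diffusion. For autonomous dynamics the $k$th eigenvalue of the solution
is known to be $O(\ex^{-c\sqrt k})$. For bounded time-dependent coefficients it is shown
to be $O(k^{-3-4/d})$, and $O(k^{-3-6/d})$ without convection. Arbitrarily small
time-periodic coefficients attain these rates at a prescribed time. The sharp exponent is
also found for every H\"older order $r$ in time and, for coefficients vanishing near the
boundary, every integer order in space. For noninteger $r$ the rate can be attained at all
times simultaneously. For integer $r$ it cannot, and the possible lower bounds valid at all
times are characterized by a summability condition. For $C^\infty$ coefficients the decay
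is faster than every power of $k$, but no better bound holds uniformly in time.
\end{abstract}

\maketitle

\section{Introduction}
Our subject is the Riccati feedback for the controlled equation
\begin{equation}\label{sys}
 \tfrac{\p}{\p t}y+(-\nu\Delta+\Id)y+ay+b\cdot\nabla y
 =\textstyle\sum\limits_{j=1}^{M_0}u_j(t)\Phi_j ,
\end{equation}
under homogeneous Dirichlet or Neumann boundary conditions. The domain
$\Omega\subset\bbR^d$, $d\ge1$, is bounded and connected, and is smooth or a convex
polytope. The diffusion $\nu>0$ is constant, the real coefficients $a=a(x,t)$ and
$b=b(x,t)$ are bounded, and the actuators $\Phi_j$ belong to $H\coloneqq L^2(\Omega)$.

We write $A=-\nu\Delta+\Id$, $\Arc(t)=a\Id+b\cdot\nabla$, and $Bu=\sum_ju_j\Phi_j$. Let
$0<\alpha_1\le\alpha_2\le\dots$ be the eigenvalues of $A$, let $(e_k)$ be corresponding
orthonormal eigenfunctions, and let $P_n$ be the orthogonal projection onto the span of
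$e_1,\dots,e_n$. Given $\overline\mu\in\bbR$, $\beta>0$, and $M_1\ge1$, the optimal cost
operator is defined by
\begin{subequations}\label{cost}
\begin{align}
 &(\Pi(s)w,w)_H=\min_u\int_s^{+\infty}\bigl(\norm{P_{M_1}y}{H}^2+\beta|u|^2\bigr)\dd t,\\
 &\dot y+Ay+(\Arc-\overline\mu\Id)y=Bu,\qquad y(s)=w.
\end{align}
\end{subequations}
It provides the feedback $u=-\beta^{-1}B^*\Pi y$ and solves
\begin{equation}\label{Ric}
 \dot\Pi+X^*\Pi+\Pi X-\beta^{-1}\Pi BB^*\Pi+P_{M_1}=0,\qquad X=-A-\Arc+\overline\mu\Id.
\end{equation}

This is the setting of Rodrigues~\cite[sects.~2.3--2.4]{Rod22}, who computes the
time-periodic solution of~\eqref{Ric} iteratively and compares the resulting feedback with
an explicit oblique projection feedback. A main drawback of Riccati in that comparison is
the storage of $\Pi$. It is observed in~\cite[sect.~5.3]{Rod22} that an observation of small
rank should allow low-rank factorizations for the algebraic equation, while the situation
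for the differential equation is left open. We determine how much can be gained in this way.
The error of the best approximation of $\Pi(s)$ of rank $k-1$ is its $k$th largest
eigenvalue $\sigma_k(\Pi(s))$, so the question is how fast these eigenvalues decay.

The answer is an algebraic rate. Suppose that the coefficients are of H\"older order
$r\ge0$ in time with values in $W^{m,\infty}(\Omega)$, and vanish near $\p\Omega$ if
$m\ge1$. Let $\kappa=1$ if convection is allowed, let $\kappa=0$ otherwise, and set
\begin{equation}\label{gamma}
 \gamma\coloneqq(3+2r)\Bigl(1+\frac2d\Bigr)+\frac{2(m-\kappa)}d .
\end{equation}
If $\Pi$ is bounded, then $\sigma_k(\Pi(s))\le Ck^{-\gamma}$; see Theorem~\ref{T:upper}.
Our main result, Theorem~\ref{T:lower}, gives time-periodic examples showing that this
bound cannot be improved, whichever actuators are used and even if $M_1=1$. For the merely
bounded coefficients of~\cite{Rod22} we have $r=m=0$ and $\kappa=1$, so the worst-case rank
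needed for an accuracy $\varepsilon$ is of exact order $\varepsilon^{-d/(3d+4)}$.

We also decide whether the slow decay can persist in time. If $r$ is not an integer, one
example attains the rate $k^{-\gamma}$ at every time. If $r$ is an integer, a positive
nonincreasing sequence $(\varepsilon_k)$ can be a lower bound at every time if, and only if,
$\sum_kk^{\gamma-1}\varepsilon_k<+\infty$; see Corollary~\ref{C:iff}.

For autonomous systems the eigenvalue decay is well studied. We mention
Penzl~\cite{Pen00} for matrix Lyapunov equations, and Grubi\v si\'c and
Kressner~\cite{GK14} and Opmeer~\cite{Opm15} for algebraic operator equations. The closest
work is by Stillfjord~\cite{Sti18}, who proves a bound $C\ex^{-c\sqrt k}$ for differential
Lyapunov and Riccati equations with an analytic semigroup, a finite-rank observation, and a
finite-rank terminal weight. In~\cite[Rem.~6]{Sti18} similar results are anticipated for
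generators which are H\"older continuous in time. Low numerical rank is also the working
hypothesis of solvers for nonautonomous equations; see~\cite[sect.~2.1]{BBSS24} and the
recent numerical study~\cite{MPS26}. Our examples show that the root-exponential bound fails
for~\eqref{Ric} even when $b=0$ and $a$ is small and of class $C^\infty$. We are not aware
of earlier sharp rates for time-dependent reaction-convection terms.

The exponent~\eqref{gamma} has a simple origin. Split a cube into $n$ cells. The
information which the initial state carries on these cells survives diffusion for a time of
order $n^{-2/d}$. A time-dependent coefficient can pass $n$ independent combinations of the
cells to one observed mode, one after the other, spending a time $h\sim n^{-1-2/d}$ on each.
For a reaction of unit size, each combination produces an output of energy $h^3$.

Several tools below are classical. The comparison of $\Pi$ with an observability Gramian
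follows~\cite{Opm15,Sti18}. Estimating singular values by piecewise polynomial approximation
is the method of Birman and Solomyak~\cite{BS77}, and obtaining time regularity by rescaling
time is the parameter trick of~\cite{Ang90}. The summability condition is analogous to the
theorem of de~Leeuw, Kahane, and Katznelson~\cite{dLKK77} on Fourier coefficients of
continuous functions, which we do not use.

\medskip\noindent
{\em Contents.} Section~\ref{S:free} fixes the assumptions and reduces the problem to the
free dynamics. The upper bounds are proved in section~\ref{S:upper} and the examples are
constructed in section~\ref{S:lower}. Sections~\ref{S:remarks} and~\ref{S:concl} discuss
consequences for computations and open questions.

\section{Riccati operators and the free dynamics}\label{S:free}
Let $\bbN=\{0,1,\dots\}$. For an integer $j$ we set $H_j\coloneqq\mathrm D(A^{j/2})$, so
that $H_0=H$ and $H_{-j}=H_j'$. Adjoints refer to the pivot space $H$. By Weyl's law,
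$\alpha_k\ge ck^{2/d}$. The singular values of an operator $S$ are denoted by
$\sigma_1(S)\ge\sigma_2(S)\ge\dots$, and satisfy
\begin{equation}\label{weyl}
 \sigma_{j+k}(S_1+S_2)\le\sigma_j(S_1)+\sigma_k(S_2),\qquad
 \sigma_{j+k}(S_1S_2)\le\sigma_j(S_1)\sigma_k(S_2).
\end{equation}
Positive constants $c,C$ may depend on the data. They never depend on the initial time $s$,
on the index of a singular value, or on the scale under consideration.

\subsection{Assumptions}
We fix $\kappa\in\{0,1\}$, $r\in[0,+\infty)$, $m\in\bbN$, a compact set $K\subset\Omega$
with nonempty interior, and $\varpi>0$, which will be the period in the examples. We also
fix
\[
 T\coloneqq\min\{1,\varpi\}\qquad\text{and an integer}\qquad p\ge m+(d+2)r+5.
\]

Let $Z$ be a Banach space. For $r>0$, let $r'$ be the largest integer smaller than $r$. We
denote by $\clC^r(Z)$ the space of functions $v\colon[0,+\infty)\to Z$ with bounded
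derivatives of orders $0,\dots,r'$, the last one being uniformly H\"older continuous with
exponent $r-r'\in(0,1]$. The space $\clC^0(Z)$ consists of the bounded measurable functions,
where measurability is joint in $(x,t)$ for coefficients and strong for operators. The
\emph{Taylor polynomial} $\overline v$ of $v\in\clC^r(Z)$ at $t_0$ is the one of degree $r'$
if $r>0$, and is zero if $r=0$. In both cases,
\begin{equation}\label{taylor}
 \norm{v(t)-\overline v(t)}{Z}\le C|t-t_0|^r .
\end{equation}

\begin{assumption}\label{A:coef}
The function $a$ and the components of $b$ are in $\clC^r(W^{m,\infty}(\Omega))$. If
$\kappa=0$, then $b=0$. If $m\ge1$, then $a$ and $b$ vanish for $x\notin K$.
\end{assumption}

\begin{assumption}\label{A:cost}
The optimal cost in~\eqref{cost} is finite, and
$\sup_{s\ge0}\norm{\Pi(s)}{\clL(H)}<+\infty$.
\end{assumption}

Assumption~\ref{A:cost} holds for the stabilizing families of actuators
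in~\cite[sects.~2.2--2.3]{Rod22}. It holds for every $B$ if $\overline\mu<\alpha_1$ and the
coefficients are small, since then we can take $u=0$.

Assumption~\ref{A:coef} implies
\begin{equation}\label{Arc}
 \Arc\in\clC^r(\clL(H_\kappa,H))\cap\clC^r(\clL(H_{\kappa-m},H_{-m})).
\end{equation}
Indeed, for $m\ge1$ and $v\in H_m$ we have $(\Arc y,v)_H=(y,av-\nabla\cdot(bv))_H$. By
interior elliptic regularity $H_m\subset W^{m,2}_{\rm loc}(\Omega)$, and the functions in
$W^{m-\kappa,2}(\Omega)$ supported in $K$ belong to $H_{m-\kappa}$. Both inclusions are
continuous.

\subsection{The evolution operator}\label{sS:U}
This subsection uses no property of $\Arc$ other than~\eqref{Arc}. Let $U(t,s)$ be the
evolution operator of $\dot y+Ay+\Arc y=0$, and let
\[
 R(t,s)\coloneqq U(t,s)-\ex^{-(t-s)A}.
\]
For $0<\tau\le1$ and $\frac12\le z\le\frac32$, iterating the Duhamel formula gives
\begin{equation}\label{dyson}
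 R(s+z\tau,s)=\sum_{l\ge1}(-z\tau)^l\!\!\int\limits_{1>\theta_1>\dots>\theta_l>0}\!\!
 \ex^{-z\tau(1-\theta_1)A}\prod_{i=1}^l
 \Bigl[\Arc(s+z\tau\theta_i)\,\ex^{-z\tau(\theta_i-\theta_{i+1})A}\Bigr]\dd\theta,
\end{equation}
where $\theta_{l+1}=0$ and the factors are ordered from left to right. For complex $z$ with
$|z-1|\le\frac12$, the norm of $\ex^{-z\tau\theta A}$ in $\clL(H_{j},H_{j+\kappa})$ is at
most $C(\tau\theta)^{-\kappa/2}$. By Dirichlet's integral, the $l$th term
in~\eqref{dyson} is bounded by
\begin{equation}\label{dyson-l}
 \frac{C^l\,\tau^{l-(l+1)\kappa/2}}{\Gamma\bigl((l+1)(1-\frac\kappa2)\bigr)}
 \le\frac{C^l\,\tau^{1-\kappa}}{\Gamma\bigl((l+1)(1-\frac\kappa2)\bigr)}
\end{equation}
in both $\clL(H,H_\kappa)$ and $\clL(H_{-m},H_{\kappa-m})$. Hence $R(s+z\tau,s)$ is bounded
by $C\tau^{1-\kappa}$ in these norms.

\begin{lemma}\label{L:U}
For $0<t-s\le1$ we have $\norm{U(t,s)}{\clL(H)}\le C$ and
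\begin{align}
 \norm{U(t,s)}{\clL(H,H_\kappa)}&\le C(t-s)^{-\kappa/2},\label{U1}\\
 \norm{U(t,s)w-w}{H_\kappa}&\le C(t-s)^{1-\kappa/2}\norm{w}{H_2},\label{U2}\\
 \sigma_k(U(t,s))&\le C\ex^{-c(t-s)k^{2/d}}.\label{U3}
\end{align}
The constants depend on $\Arc$ only through a bound for its norm in $\clL(H_\kappa,H)$.
\end{lemma}
\begin{proof}
The bound for $R$ gives the first claim and~\eqref{U1}. Then~\eqref{U2} follows from
$U(t,s)w-w=-\int_s^tU(t,t')(A+\Arc(t'))w\dd t'$.

For~\eqref{U3} we use the Liouville formula; cf.~\cite[ch.~V]{Tem97}. Let $D(t)$ be the Gram
determinant of $k$ solutions with orthonormal initial states. While $D(t)>0$, let
$v_1,\dots,v_k$ be an orthonormal basis of their span. Then, almost everywhere,
\[
 \tfrac{\mathrm d}{\mathrm dt}\log D=-2\sum_{i=1}^k\bigl(\norm{v_i}{H_1}^2+(\Arc v_i,v_i)_H\bigr)
 \le Ck-\sum_{i=1}^k\norm{v_i}{H_1}^2\le Ck-\sum_{i=1}^k\alpha_i .
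\]
Taking the supremum over the initial states we obtain
\[
 \sigma_k(U(t,s))^{2k}\le\prod_{i=1}^k\sigma_i(U(t,s))^2\le\ex^{(t-s)(Ck-ck^{1+2/d})}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:R}
Let $g\in\clC^r(H_{m-\kappa})$, $0<\tau\le1$, and $0<h\le\frac\tau4$. There is an
$H_m$-valued polynomial $\pi$ of degree at most $2p$ such that
\[
 \norm{R(t,s)^*g(t)-\pi(t)}{H_m}\le C\tau^{1-\kappa}\bigl(h^r+(h/\tau)^p\bigr)
 \norm{g}{\clC^r(H_{m-\kappa})}\quad\text{for } t\in[s+\tau,s+\tau+h].
\]
\end{lemma}
\begin{proof}
Write $t=s+z\tau$, with $1\le z\le1+\frac h\tau$. In~\eqref{dyson}, replace each
$\Arc(s+z\tau\theta_i)$ by the Taylor polynomial of $\Arc$ at $s+\tau\theta_i$, evaluated at
$s+z\tau\theta_i$. Call the result $\widetilde R(z)$. By~\eqref{taylor} each factor changes
by at most $Ch^r$. Replacing the factors one at a time and using~\eqref{dyson-l}, we see
that $R(t,s)-\widetilde R(z)$ has norm at most $C\tau^{1-\kappa}h^r$ in
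$\clL(H_{-m},H_{\kappa-m})$.

The new factors are polynomials in $z$ with bounded coefficients. Thus $\widetilde R$ is
holomorphic in the disc $|z-1|<\frac12$, and is bounded there by $C\tau^{1-\kappa}$. By the
Cauchy estimates, its expansion $\widetilde R_p$ of degree $p-1$ at $z=1$ approximates it
within $C\tau^{1-\kappa}(h/\tau)^p$ for $1\le z\le1+\frac h\tau$. Let $\overline g$ be the
Taylor polynomial of $g$ at $s+\tau$. We take $\pi=\widetilde R_p^*\overline g$ and conclude
from
\[
 R^*g-\pi=R^*(g-\overline g)+(R-\widetilde R_p)^*\overline g.\qedhere
\]
\end{proof}

\subsection{Comparison with the observability Gramian}
We define the output operators
\[
 \clO_{s,l}\colon H\to L^2(s,s+T),\qquad(\clO_{s,l}w)(t)\coloneqq(U(t,s)w,e_l)_H.
\]

\begin{lemma}\label{L:gram}
Under Assumptions~\ref{A:coef} and~\ref{A:cost}, for all $s\ge0$,
\[
 c\,\clO_{s,1}^*\clO_{s,1}\preceq\Pi(s)\preceq
 C\sum_{l=1}^{M_1}\clO_{s,l}^*\clO_{s,l}+C\,U(s+T,s)^*U(s+T,s).
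\]
\end{lemma}
\begin{proof}
By dynamic programming,
\begin{equation}\label{DP}
 (\Pi(s)w,w)_H=\min_u\Bigl\{\int_s^{s+T}\bigl(\norm{P_{M_1}y}{H}^2+\beta|u|^2\bigr)\dd t
 +(\Pi(s+T)y(s+T),y(s+T))_H\Bigr\}.
\end{equation}
The choice $u=0$ gives the upper bound. For any $u$, on $[s,s+T]$ the state $y(t)$ differs
from $\ex^{\overline\mu(t-s)}U(t,s)w$ by at most $C\norm{u}{L^2(s,s+T)}$ in $H$. Therefore
$\norm{\clO_{s,1}w}{L^2}^2$ is at most a constant times the integral in~\eqref{DP}, which
gives the lower bound.
\end{proof}

\section{Upper bounds for the eigenvalues}\label{S:upper}
Time-periodicity is not needed in this section.

\begin{theorem}\label{T:upper}
Let Assumptions~\ref{A:coef} and~\ref{A:cost} hold, and let $\gamma$ be as
in~\eqref{gamma}. Then
\begin{equation}\label{up1}
 \sigma_k(\Pi(s))\le Ck^{-\gamma}\qquad\text{for all }k\ge1\text{ and all }s\ge0.
\end{equation}
If $r\in\bbN$, then in addition
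\begin{equation}\label{up2}
 \sum_{k\ge1}k^{\gamma-1}\sigma_k(\Pi(s))<+\infty\qquad\text{for almost every }s\ge0.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{L:gram}, \eqref{weyl}, and~\eqref{U3}, it is enough to prove both statements
with $\sigma_k(\clO)^2$ in place of $\sigma_k(\Pi(s))$, where $\clO=\clO_{s,l}$ for a fixed
$l$. In Steps~1--3 we take $m=0$ and use only~\eqref{Arc}. We set
$g\coloneqq\Arc^*e_l\in\clC^r(H_{-\kappa})$.

\smallskip\noindent{\em Step 1: one dyadic interval.}
Let $0<\tau\le\frac T4$ and let $n\ge1$ be an integer. Let $\clO_\tau w$ be the restriction
of $\clO w$ to $J_\tau\coloneqq[s+2\tau,s+4\tau]$. With $s'=s+\tau$ we have
\[
 \clO_\tau=\mathcal Q\,U(s',s),\qquad(\mathcal Qw)(t)\coloneqq(q(t),w)_H,\qquad
 q(t)\coloneqq U(t,s')^*e_l,\qquad t\in J_\tau.
\]
Testing the free dynamics with $e_l$ gives
\begin{equation}\label{dq}
 \dot q(t)+\alpha_lq(t)=-U(t,s')^*g(t).
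\end{equation}
Divide $J_\tau$ into $8n$ cells of length $h=\frac\tau{4n}$. On each cell let $\overline g$
be the Taylor polynomial of $g$ at the left endpoint, and write
\[
 U(t,s')^*g(t)=\ex^{-(t-s')A}(g-\overline g)(t)+\ex^{-(t-s')A}\overline g(t)+R(t,s')^*g(t).
\]
Expanding the semigroup to degree $p-1$, the second term is within
$C\tau^{-\kappa/2}n^{-p}$ of an $H$-valued polynomial of degree at most $2p$. By
Lemma~\ref{L:R}, the third term is within $C\tau^{1-\kappa}(h^r+n^{-p})$ of another one.

Let $Y$ be spanned by $e_1,\dots,e_n$ and, for each cell, by the coefficients of the sum of
these two polynomials and the value of $q$ at the left endpoint. Then
$\dim Y\le(16p+17)n$. Integrating~\eqref{dq} from the left endpoints, and using the
Cauchy--Schwarz inequality,
\begin{align*}
 \int_{J_\tau}\dist(q,Y)^2\dd t&\le h^2\int_{J_\tau}\dist(U(t,s')^*g(t),Y)^2\dd t\\
 &\le Ch^2\tau^{1-\kappa}\Bigl(h^{2r}\bigl(\eta(\tau,n)+\tau\bigr)+n^{-2p}\Bigr),
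\end{align*}
where
\begin{equation}\label{eta}
 \eta(\tau,n)\coloneqq\tau^{\kappa-1}h^{-2r}\int_{J_\tau}
 \norm{\ex^{-\tau A}(\Id-P_n)(g-\overline g)}{H}^2\dd t\le C
\end{equation}
by~\eqref{taylor}. The integral of $\dist(q,Y)^2$ is the squared Hilbert--Schmidt norm of
the restriction of $\mathcal Q$ to $Y^\perp$. Hence it is at least
$n\,\sigma_{\dim Y+n}(\mathcal Q)^2$. With $N=16p+19$, \eqref{weyl} and~\eqref{U3} lead to
\begin{equation}\label{onedyadic}
 \sigma_{Nn}(\clO_\tau)^2\le C\ex^{-c\tau n^{2/d}}
 \Bigl(\tau^{3+2r-\kappa}n^{-3-2r}\bigl(\eta(\tau,n)+\tau\bigr)+\tau^2n^{-2p}\Bigr).
\end{equation}

\smallskip\noindent{\em Step 2: distribution of the rank.}
Let $k\ge1$, and let $\tau$ run through the numbers $2^{-i}T$, $i\ge2$, which are at least
$k^{-\gamma-1}$. The intervals $J_\tau$ cover $[s,s+T]$ except for an interval of length at
most $4k^{-\gamma-1}$. Thus $\clO^*\clO-\sum_\tau\clO_\tau^*\clO_\tau$ has norm at most
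$Ck^{-\gamma-1}$. We set
\[
 x\coloneqq\tau k^{2/d},\qquad\omega\coloneqq\min\{x,x^{-1}\},\qquad
 n_\tau\coloneqq\lceil k\,\omega^{1/(2p)}\rceil.
\]
Then $\sum_\tau n_\tau\le Ck$. Since $3+2r\le\gamma\le2p-1$ and $p\ge2$, we also have
\begin{equation}\label{ntau}
 \tau n_\tau^{2/d}\ge x\omega^{1/2}\ge\omega^2,\qquad
 n_\tau^{-3-2r}\le\omega^{-1}k^{-3-2r},\qquad n_\tau^{-2p}\le\omega^{-1}k^{-\gamma-1}.
\end{equation}
By~\eqref{gamma}, $\tau^{3+2r-\kappa}k^{-3-2r}=x^{3+2r-\kappa}k^{-\gamma}$. For $x\le1$ we
use that $3+2r-\kappa\ge2$. For $x\ge1$ we use that the exponential in~\eqref{onedyadic} is
at most $\ex^{-c\sqrt x}$. In both cases
\[
 \sigma_{Nn_\tau}(\clO_\tau)^2\le Ck^{-\gamma}\omega\,\bigl(\eta(\tau,n_\tau)+k^{-1/d}\bigr).
\]
Note that $\sum_\tau\omega\le C$. By~\eqref{weyl}, for a fixed integer $N_1$,
\begin{equation}\label{master}
 k^\gamma\sigma_{N_1k}(\clO)^2\le Ck^{-1/d}+C\sum_\tau\omega\,\eta(\tau,n_\tau).
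\end{equation}
Together with~\eqref{eta} this proves~\eqref{up1}.

\smallskip\noindent{\em Step 3: integer $r$.}
Now the weak derivative $g^{(r)}$ is essentially bounded in $H_{-\kappa}$. We write
$g^{(r)}(t)=\sum_j\alpha_j^{\kappa/2}g_j(t)e_j$, where $\sum_jg_j(t)^2\le C$. The integral
form of the Taylor remainder (for $r=0$, the definition~\eqref{eta}) gives
\[
 \eta(\tau,n_\tau)\le\frac C\tau\int_{J_\tau}\sum_{j>n_\tau}(\tau\alpha_j)^\kappa
 \ex^{-2\tau\alpha_j}g_j(t)^2\dd t.
\]
For $j>n_\tau$ we have $\tau\alpha_j\ge c\omega^2$ by~\eqref{ntau}, so that
$\omega\le C\omega^{1/2}(\tau\alpha_j)^{1/4}$. For fixed $\tau$, the sum of $\omega^{1/2}$
over $k\in\{1,2,4,\dots\}$ is at most $C$. Hence, for every $S>0$,
\[
 \int_0^S\sum_{k\in2^{\bbN}}\sum_\tau\omega\,\eta(\tau,n_\tau)\dd s
 \le C\int_0^{S+1}\sum_jg_j(t)^2\sum_{\tau\in2^{-\bbN}T}
 (\tau\alpha_j)^{\kappa+\frac14}\ex^{-2\tau\alpha_j}\dd t<+\infty,
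\]
because the innermost sum is bounded independently of $j$. By~\eqref{master}, the series
$\sum_{k\in2^{\bbN}}k^\gamma\sigma_{N_1k}(\clO)^2$ converges for almost every $s$. Cauchy
condensation gives~\eqref{up2}.

\smallskip\noindent{\em Step 4: the case $m\ge1$.}
By~\eqref{Arc}, the operator $A^{-m/2}\Arc A^{m/2}$ is in $\clC^r(\clL(H_\kappa,H))$.
Steps~1--3 apply to its output operator $\widetilde\clO$, with the exponent
$\gamma-\frac{2m}d$. Since $\clO=\alpha_l^{m/2}\widetilde\clO A^{-m/2}$, we have
$\sigma_{2k}(\clO)^2\le Ck^{-2m/d}\sigma_k(\widetilde\clO)^2$, and both statements follow.
\end{proof}

\section{Time-periodic coefficients with slow eigenvalue decay}\label{S:lower}

\subsection{Construction of the coefficients}
Fix a closed cube $Q_0\subset K$ with edges parallel to the axes and of length $\ell\le1$.
The first eigenfunction $e_1$ is smooth and has no zeros in $\Omega$. Writing
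$\p_1=\frac\p{\p x_1}$, we choose
\[
 \zeta=\p_1^{m+1}\zeta_0,\qquad\zeta_0\in C_c^\infty((0,1)^d),\qquad\norm{\zeta}{L^2}=1,
 \qquad G\coloneqq\p_1^\kappa\zeta.
\]
We also choose $\phi\in C_c^\infty(0,1)$, with $\norm{\phi}{L^2}=1$, orthogonal to all
polynomials of degree at most $2p$.

The construction has two parameters. The first is a small $\vartheta\in(0,T]$ such that
$\varpi/\vartheta$ is an integer; it is fixed in Lemma~\ref{L:one}. The second is a large
power of two $L\ge4$; it is fixed afterwards, in Lemma~\ref{L:other}. For $j\in\bbN$ let
\begin{equation}\label{scales}
 \rho_j\coloneqq\ell L^{-j},\qquad n_j\coloneqq L^{jd},\qquad
 \tau_j\coloneqq\vartheta L^{-2j},\qquad h_j\coloneqq\tau_j/n_j.
\end{equation}
The cubes of level $j$ are the $n_j$ cubes $Q=x_Q+[0,\rho_j]^d$ which tile $Q_0$. The
intervals of level $j$ are $I=[ih_j,(i+1)h_j)$, $i\in\bbN$. We set
\[
 \zeta_Q(x)=\zeta\bigl(\tfrac{x-x_Q}{\rho_j}\bigr),\qquad
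 G_Q(x)=G\bigl(\tfrac{x-x_Q}{\rho_j}\bigr),\qquad
 \phi_I(t)=\phi\bigl(\tfrac t{h_j}-i\bigr).
\]
Let $W_j$ be the span of the functions $\zeta_Q$ of level $j$. Integrating by parts $m$
times, we obtain
\begin{equation}\label{Wj}
 |(v,w)_H|\le C\rho_j^m\norm{v}{H_m}\norm{w}{H}\qquad\text{for }(v,w)\in H_m\times W_j.
\end{equation}

Since $n_j$ is a power of two, there is a Hadamard matrix of order $n_j$, that is, a matrix
with entries $\pm1$ and orthogonal rows. We index its columns by the cubes $Q$ and assign
to the interval $I$ its row $i\bmod n_j$. The entries are denoted by $\mathsf H_{IQ}$. Given
amplitudes $\lambda_j>0$ and switches $\chi_{IQ}\in\{0,1\}$, which are $\varpi$-periodic in
$I$, we define
\begin{equation}\label{f}
 f_j(x,t)\coloneqq\sum_{I,Q\text{ of level }j}\chi_{IQ}\mathsf H_{IQ}\,\phi_I(t)G_Q(x),
 \qquad f\coloneqq\sum_{j\ge1}\lambda_jf_j .
\end{equation}
Each $f_j$ is smooth and $\varpi$-periodic, and
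\begin{equation}\label{fj}
 |\p_t^{i}\nabla^{i'}f_j|\le C_{i,i'}\,h_j^{-i}\rho_j^{-i'}\qquad\text{for all }i,i'\in\bbN.
\end{equation}
In all the cases below, the series for $f$ converges in $H$, uniformly in $t$, and $f$ is
bounded. Finally, we take
\begin{equation}\label{ab}
 (a,b)=(\delta f/e_1,\,0)\ \text{ if }\kappa=0,\qquad
 (a,b)=\bigl(0,\,(\delta f/e_1,0,\dots,0)\bigr)\ \text{ if }\kappa=1,
\end{equation}
with any $\delta>0$ small enough that $|a|\le1$ and $|b|\le1$. Then the constants in
Lemma~\ref{L:U} do not depend on the choices above, and $z=\clO_{s,1}w$ satisfies
\begin{equation}\label{dz}
 \dot z(t)+\alpha_1z(t)=-\delta\,(f(t),\p_1^\kappa U(t,s)w)_H .
\end{equation}
For an interval $I\subset(s,s+T]$ of level $j$ and a function $v=v(x,t)$, we denote
\[
 F_I[v](w)\coloneqq\frac1{h_j}\int_I\phi_I(t)\,(v(t),\p_1^\kappa U(t,s)w)_H\dd t.
\]

\subsection{The contribution of one level}

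\begin{lemma}\label{L:one}
There are $\vartheta,c_*,c_1>0$, independent of $L$, $\delta$, the amplitudes, and the
switches, with the following property. Let $s\ge0$ and $j\ge1$, and let $\clI$ be a family
of $n_j$ consecutive intervals of level $j$ contained in $[s+\tau_j,s+3\tau_j]$. Suppose
that, for every $I\in\clI$,
\begin{align}
 &\chi_{IQ}=1\text{ for at least half of the cubes }Q\text{ of level }j,\label{half}\\
 &|F_I[f-\lambda_jf_j](w)|\le c_*\lambda_j\rho_j^{-\kappa}\norm{w}{H}
 \quad\text{for all }w\in W_j.\label{small}
\end{align}
Then, with $k_j\coloneqq\lceil c_1n_j\rceil$, we have
$\sigma_{k_j}(\clO_{s,1})^2\ge c\,\delta^2\lambda_j^2h_j^3\rho_j^{-2\kappa}$.
\end{lemma}

\begin{proof}
We omit the subscript $j$. The functions
\[
 w_I\coloneqq\ell^{-d/2}\sum_Q\mathsf H_{IQ}\zeta_Q,\qquad I\in\clI,
\]
form an orthonormal basis of $W_j$, and $\norm{w_I}{H_2}\le C\rho^{-2}$. On $I$ we have
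$f_j=\phi_IG^I$, where $G^I\coloneqq\sum_Q\chi_{IQ}\mathsf H_{IQ}G_Q$ satisfies
$\norm{G^I}{H}\le C$. By~\eqref{half},
\[
 (G^I,\p_1^\kappa w_I)_H=\ell^{-d/2}\rho^{d-\kappa}\norm{G}{L^2}^2\sum_Q\chi_{IQ}
 \ge4c_*\rho^{-\kappa},\qquad c_*\coloneqq\tfrac18\ell^{d/2}\norm{G}{L^2}^2.
\]
For $t\in I$, \eqref{U2} and $\tau=\vartheta\ell^{-2}\rho^2$ give
\[
 |(G^I,\p_1^\kappa(U(t,s)w_I-w_I))_H|\le C\tau^{1-\kappa/2}\rho^{-2}
 \le C\vartheta^{1/2}\rho^{-\kappa}.
\]
We fix $\vartheta$ so that the last expression is at most $2c_*\rho^{-\kappa}$.

Consider the $n\times n$ matrix $M$ with entries
$M_{II'}\coloneqq\lambda^{-1}\rho^\kappa F_I[f](w_{I'})$. Since $\int_I\phi_I^2\dd t=h$, the
last two estimates and~\eqref{small} show that $M_{II}\ge c_*$. By~\eqref{U1}
and~\eqref{small}, every row of $M$ has Euclidean norm at most a constant $C_1\ge c_*$. Let
$c_1\coloneqq(c_*/(2C_1))^2$ and $k=\lceil c_1n\rceil$. We bound the sum of the first $k-1$
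singular values by means of the Frobenius norm, and find
\[
 c_*n\le\operatorname{trace}M\le\sum_{i=1}^n\sigma_i(M)
 \le\sqrt{k-1}\;C_1\sqrt n+n\,\sigma_k(M)\le\tfrac12c_*n+n\,\sigma_k(M).
\]
Thus $\sigma_k(M)\ge\frac12c_*$.

By~\eqref{dz}, for $z=\clO_{s,1}w$ we have
$\delta F_I[f](w)=h^{-1}\int_I(\dot\phi_I-\alpha_1\phi_I)z\dd t$. The intervals are
disjoint, so
\[
 \delta^2\sum_{I\in\clI}|F_I[f](w)|^2\le Ch^{-3}\norm{\clO_{s,1}w}{L^2}^2 .
\]
The max-min principle gives
$\delta^2\lambda^2\rho^{-2\kappa}\sigma_k(M)^2\le Ch^{-3}\sigma_k(\clO_{s,1})^2$, as claimed.
\end{proof}

\subsection{The interaction between levels}
A lower bound at every time requires all the levels to act simultaneously. The next lemma
verifies~\eqref{small} in that situation.

\begin{lemma}\label{L:other}
There is a power of two $L\ge4$ for which the following holds. Let
\begin{equation}\label{amp}
 \lambda_j=\xi_j\rho_j^mh_j^r,\qquad\text{where}\quad\sup_j\xi_j<+\infty\quad\text{and}\quad
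 0<\xi_l\le2^{|l-j|}\xi_j\ \text{ for all }l,j\ge1,
\end{equation}
and suppose that $f\in\clC^r(W^{m,\infty}(\Omega))$. Then there is $j_0$ such
that~\eqref{small} holds for all $j\ge j_0$, all $s\ge0$, and all intervals
$I\subset[s+\tau_j,s+3\tau_j]$ of level $j$.
\end{lemma}

\begin{proof}
Let $w\in W_j$ with $\norm{w}{H}=1$. We split $F_I=F_I^0+F_I^R$ according to
$U(t,s)=\ex^{-(t-s)A}+R(t,s)$.

Define $g(t)$ by $\langle g(t),y\rangle=((f-\lambda_jf_j)(t),\p_1^\kappa y)_H$.
By~\eqref{fj} and~\eqref{amp}, the norm of $g$ in $\clC^r(H_{m-\kappa})$ is bounded
independently of $j$. The function $\phi_I$ annihilates the polynomial in Lemma~\ref{L:R}.
Hence that lemma and~\eqref{Wj} give
\[
 |F_I^R[f-\lambda_jf_j](w)|\le C\rho_j^m\tau_j^{1-\kappa}(h_j^r+n_j^{-p}).
\]
We have $n_j^{-p}\le Ch_j^r$, $\rho_j^\kappa\tau_j^{1-\kappa}\le L^{-j}$, and
$\xi_j\ge2^{-j}\xi_1$. Therefore
\begin{equation}\label{FR}
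 |F_I^R[f-\lambda_jf_j](w)|\le C(2/L)^j\lambda_j\rho_j^{-\kappa}.
\end{equation}

It remains to estimate $F_I^0[f_l]$ for $l\ne j$. From here on, the constants do not depend
on $L$, $\delta$, the amplitudes, or the switches. Recall that
$\tau_j^{-\kappa/2}\le C\rho_j^{-\kappa}$.

Let $l<j$. On $I$, the $p$th derivative of $t\mapsto(f_l(t),\p_1^\kappa\ex^{-(t-s)A}w)_H$
is bounded by $C\rho_j^{-\kappa}(\tau_j^{-p}+h_l^{-p})$. The vanishing moments of $\phi_I$
give
\[
 |F_I^0[f_l](w)|\le C\rho_j^{-\kappa}\bigl(n_j^{-p}+(h_j/h_l)^p\bigr)
 \le C\rho_j^{-\kappa}L^{-p(j-l)}.
\]
Moreover, $\lambda_l/\lambda_j\le(2L^{m+(d+2)r})^{j-l}\le(2L^{p-1})^{j-l}$.

Let $l>j$. Now $I$ is a union of intervals of level $l$, and $f_l$ has zero time average on
each of them. The $H$-valued function $\phi_I(t)\p_1^\kappa\ex^{-(t-s)A}w$ has Lipschitz
constant at most $C\rho_j^{-\kappa}h_j^{-1}$ on $I$. Thus
\[
 |F_I^0[f_l](w)|\le C\rho_j^{-\kappa}h_l/h_j\le C\rho_j^{-\kappa}L^{-(l-j)},
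\]
while $\lambda_l/\lambda_j\le2^{l-j}$.

Summing over $l\ne j$, we arrive at
\[
 |F_I^0[f-\lambda_jf_j](w)|\le C\lambda_j\rho_j^{-\kappa}\sum_{l\ne j}(2/L)^{|l-j|}
 \le\frac{8C}L\lambda_j\rho_j^{-\kappa}.
\]
We fix $L$ with $8C/L\le\frac12c_*$, and then choose $j_0$ by~\eqref{FR}.
\end{proof}

\subsection{Sharpness of the upper bounds}

\begin{theorem}\label{T:lower}
Let $\kappa\in\{0,1\}$, $r\ge0$, $m\in\bbN$, and $\varpi>0$, and let $\gamma$ be as
in~\eqref{gamma}. Let $(\varepsilon_k)$ be a positive nonincreasing sequence. For each item
below there is a $\varpi$-periodic pair $(a,b)$, satisfying Assumption~\ref{A:coef} with
arbitrarily small norm, for which the stated inequality holds for all $k\ge1$.
\begin{enumerate}
\item[(i)] $\sigma_k(\Pi(0))\ge ck^{-\gamma}$.
\item[(ii)] If $r\notin\bbN$: $\sigma_k(\Pi(s))\ge ck^{-\gamma}$ for all $s\ge0$.
\item[(iii)] If $r\in\bbN$ and $\sum_kk^{\gamma-1}\varepsilon_k<+\infty$:
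$\sigma_k(\Pi(s))\ge c\,\varepsilon_k$ for all $s\ge0$.
\item[(iv)] If $\varepsilon_k=O(k^{-N})$ for every $N$:
$\sigma_k(\Pi(0))\ge c\,\varepsilon_k$, with $(a,b)$ of class $C^\infty$ in $(x,t)$.
\end{enumerate}
The same pair serves for every $(B,\beta,\overline\mu,M_1)$ for which
Assumption~\ref{A:cost} holds. The constant $c>0$ may depend on these data and on the pair,
but not on $(k,s)$.
\end{theorem}

\begin{proof}
We take $(a,b)$ as in~\eqref{ab}. Since $\delta$ can be arbitrarily small, it suffices to
choose the amplitudes and switches so that $f\in\clC^r(W^{m,\infty}(\Omega))$ and
Lemma~\ref{L:one} applies for all $j\ge j_0$, with $j_0$ independent of $s$. When it does,
Lemma~\ref{L:gram} gives
\begin{equation}\label{low}
 \sigma_k(\Pi(s))\ge c\lambda_j^2h_j^3\rho_j^{-2\kappa}\qquad
 \text{for }k\le k_j\text{ and }j\ge j_0.
\end{equation}
By~\eqref{scales} and~\eqref{gamma},
\begin{equation}\label{lowxi}
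 \lambda_j^2h_j^3\rho_j^{-2\kappa}=c\,\xi_j^2n_j^{-\gamma}\qquad\text{if}\quad
 \lambda_j=\xi_j\rho_j^mh_j^r.
\end{equation}
We use~\eqref{low} for $k_{j-1}\le k\le k_j$, where $k$ is comparable to $n_j$. The finitely
many indices $k\le k_{j_0}$ only affect the constant.

\smallskip\noindent{\em Items (i) and (iv).}
At level $j$, let $\chi_{IQ}=1$ exactly when $I\subset[\tau_j,2\tau_j)+\varpi\bbN$. The
$f_j$ then have disjoint supports in time. For $s=0$ and the intervals which tile
$[\tau_j,2\tau_j)$, condition~\eqref{half} holds and the left side of~\eqref{small} is zero.
So~\eqref{low} holds at $s=0$ for all $j\ge1$.

For~(i) we may assume $r\in\bbN$, since otherwise (ii) is stronger. We take
$\lambda_j=\rho_j^mh_j^r$. By~\eqref{fj} and the disjointness of the supports,
$f\in\clC^r(W^{m,\infty}(\Omega))$, and~\eqref{lowxi} gives the claim. (If $r=m=0$, this is
the one case in which the series~\eqref{f} converges only pointwise in $t$. Uniform
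convergence is not used in Lemma~\ref{L:one}.)

For~(iv) we take $\lambda_j^2=n_j^9\varepsilon_{k_{j-1}}$. These amplitudes decay faster
than every power of $L^{-j}$, so $f$ is smooth by~\eqref{fj}. The claim follows from
$h_j^3\rho_j^{-2\kappa}\ge cn_j^{-9}$ and the monotonicity of $(\varepsilon_k)$.

\smallskip\noindent{\em Item (ii).}
We take all switches equal to $1$, and $\xi_j=1$ in~\eqref{amp}. Since $0<r-r'<1$,
\eqref{fj} gives
\[
 \norm{\p_t^{r'}f(t)-\p_t^{r'}f(t')}{W^{m,\infty}}
 \le C\sum_jh_j^{r-r'}\min\Bigl\{1,\frac{|t-t'|}{h_j}\Bigr\}\le C|t-t'|^{r-r'},
\]
so that $f\in\clC^r(W^{m,\infty}(\Omega))$. For every $s$, the interval
$[s+\tau_j,s+3\tau_j]$ contains $n_j$ consecutive intervals of level $j$. By
Lemma~\ref{L:other}, \eqref{low} holds for all $s$, and we conclude from~\eqref{lowxi}.

\smallskip\noindent{\em Item (iii).}
By Cauchy condensation, $\sum_ln_l^\gamma\varepsilon_{k_{l-1}}<+\infty$. We take
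$\lambda_j=\xi_j\rho_j^mh_j^r$ with
\[
 \xi_j^2\coloneqq\sum_{l\ge1}4^{-|l-j|}n_l^\gamma\varepsilon_{k_{l-1}}.
\]
Then~\eqref{amp} holds, $\sum_j\xi_j^2<+\infty$, and
$\xi_j^2n_j^{-\gamma}\ge\varepsilon_{k_{j-1}}$. The sequence $(\xi_j)$ need not be summable,
and we use the switches to keep the highest derivatives of $f$ bounded. Let
\[
 D_j\coloneqq\lambda_j\p_t^r\nabla^mf_j,\qquad S_j\coloneqq D_1+\dots+D_j,\qquad
 S_0\coloneqq0.
\]
For a threshold $\Lambda>0$ we define the switches of level $j$ recursively by
\[
 \chi_{IQ}=1\quad\Longleftrightarrow\quad\sup_{Q\times I}|S_{j-1}|\le\Lambda .
\]
This rule preserves periodicity. Since $|D_j|\le C\xi_j$, induction gives
$|S_j|\le\Lambda+C\sup_l\xi_l$ for all $j$.

We verify~\eqref{half} for large $\Lambda$. The constants in this paragraph do not depend
on the switches, hence not on $\Lambda$. The function $D_l$ has Lipschitz constants at most
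$C\xi_l/\rho_l$ in $x$ and $C\xi_l/h_l$ in $t$. It has zero spatial mean on each cube of
level $l$, because $G$ is a derivative of a compactly supported function. Consequently,
\begin{equation}\label{orth}
 |(D_l(t),D_{l'}(t))_{L^2}|\le C\xi_l\xi_{l'}L^{-|l-l'|},\qquad\text{and so}\qquad
 \norm{S_j(t)}{L^2}^2\le C\sum_l\xi_l^2\eqqcolon C_2
\end{equation}
for all $j$ and $t$. The oscillation of $S_{j-1}$ on a cell $Q\times I$ of level $j$ is at
most $C\sum_{l<j}\xi_lL^{l-j}\le C_3$. Let $\Lambda\ge2C_3$. If $\chi_{IQ}=0$, then
$|S_{j-1}|\ge\frac\Lambda2$ throughout $Q\times I$. Evaluating~\eqref{orth} at any $t\in I$,
the cubes with $\chi_{IQ}=0$ have total volume at most $4C_2\Lambda^{-2}$. This is at most
$\frac12\ell^d$ for large $\Lambda$, which gives~\eqref{half} for all $j$ and $I$.

By~\eqref{orth}, $S_j(t)$ converges in $L^2(\Omega)$, uniformly in $t$, and its limit is
bounded. By~\eqref{fj}, the series for $\p_t^i\nabla^{i'}f$ converges uniformly whenever
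$i\le r$, $i'\le m$, and $(i,i')\ne(r,m)$. Thus $f\in\clC^r(W^{m,\infty}(\Omega))$.
Lemmas~\ref{L:one} and~\ref{L:other} give~\eqref{low} for all $s$. By~\eqref{lowxi},
$\sigma_k(\Pi(s))\ge c\,\varepsilon_{k_{j-1}}\ge c\,\varepsilon_k$ for
$k_{j-1}\le k\le k_j$ and $j\ge j_0$.
\end{proof}

\begin{corollary}\label{C:iff}
Let $r\in\bbN$ and $\overline\mu<\alpha_1$, fix $(B,\beta,M_1)$, and let $(\varepsilon_k)$
be positive and nonincreasing. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\sum_kk^{\gamma-1}\varepsilon_k<+\infty$.
\item[(b)] For some $\varpi$-periodic pair satisfying Assumptions~\ref{A:coef}
and~\ref{A:cost}, we have $\inf_{s\ge0}\inf_k\sigma_k(\Pi(s))/\varepsilon_k>0$.
\item[(c)] For some pair satisfying Assumptions~\ref{A:coef} and~\ref{A:cost}, we have
$\inf_k\sigma_k(\Pi(s))/\varepsilon_k>0$ for all $s$ in a set of positive measure.
\end{enumerate}
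The restriction on $\overline\mu$ can be dropped whenever Assumption~\ref{A:cost} holds for
all sufficiently small coefficients.
\end{corollary}
\begin{proof}
Theorem~\ref{T:lower}(iii) shows that (a) implies (b), because Assumption~\ref{A:cost} holds
for small coefficients. Clearly (b) implies (c), and (c) implies (a) by~\eqref{up2}.
\end{proof}

\section{Further remarks}\label{S:remarks}

\subsection{On finite horizons and the periodic iteration}
The operator $\Pi(s)$ entered the proofs only through~\eqref{DP}. The estimates therefore
hold as well for finite-horizon problems with a bounded nonnegative terminal weight, at
times $s$ which precede the final time by at least $T$. This includes Lyapunov equations,
where $B=0$. The constant in the lower bounds does not depend on the terminal weight.

In particular, consider the iteration in~\cite[sect.~2.4]{Rod22}, which repeatedly
solves~\eqref{Ric} backwards over $[0,\varpi]$. For the coefficients in
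Theorem~\ref{T:lower}(i), all the iterates satisfy $\sigma_k(\Pi^n(0))\ge ck^{-\gamma}$,
with $c$ independent of $n\ge1$. One sweep is enough to produce the algebraic decay, even
from a starting operator of finite rank.

Likewise, Theorem~\ref{T:lower}(iv) with $\kappa=0$ and $\varepsilon_k=\ex^{-(\log k)^2}$
gives a smooth reaction for which the finite-horizon solution, with zero terminal weight and
$M_1=1$, satisfies no bound $C\ex^{-ck^\theta}$, $\theta>0$, at time $s=0$. Hence the bound
in~\cite{Sti18} does not extend to generators with a fixed domain which are merely H\"older
continuous, or even $C^\infty$, in time.

\subsection{On spatial discretizations}
Let $\Pi_N(s)\succeq0$ be finite-rank operators, for instance finite-element
approximations, converging to $\Pi(s)$ in the weak operator topology. Applying the max-min
principle on the span of the first $k$ eigenfunctions of $\Pi(s)$, we obtain
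$\liminf_N\sigma_k(\Pi_N(s))\ge\sigma_k(\Pi(s))$. Thus no eigenvalue estimate which is
uniform in the mesh can beat the lower bounds in Theorem~\ref{T:lower}.

\subsection{On temporal and spatial regularity}
By~\eqref{gamma}, one derivative in time improves the exponent as much as $d+2$ derivatives
in space, whereas parabolic scaling would suggest two. For $d=2$ and $\kappa=1$, bounded
coefficients give $\gamma=5$, and coefficients which are Lipschitz continuous in time give
$\gamma=9$. The coefficients simulated in~\cite[sect.~4]{Rod22} are of the latter type. With
the observation $P_{M_1}$, and under Assumption~\ref{A:cost}, they admit approximations of
accuracy $\varepsilon$ and rank $O(\varepsilon^{-1/9})$. We claim no lower bound for those
particular coefficients.

\section{Conclusions}\label{S:concl}

\subsection{What low-rank factorizations can achieve}
Under Assumptions~\ref{A:coef} and~\ref{A:cost}, the Riccati operator can be approximated
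within $\varepsilon$ in $\clL(H)$ with rank $O(\varepsilon^{-1/\gamma})$, uniformly in time.
For some time-periodic coefficients this order is necessary. Observing finitely many modes
therefore does compress the solution of the differential equation, since $\gamma>3$ in
every dimension. It does not give the rank $O(\log^2\frac1\varepsilon)$ of the autonomous
theory.

\subsection{Open questions}
We have not treated time-dependent diffusion, nor the abstract terms with values in
$\clL(H,H_{-1})$ allowed in~\cite{Rod22}. We do not know whether the support condition for
$m\ge1$ can be removed from Theorem~\ref{T:upper}. Finally, our lower bounds concern the
approximation of $\Pi$ itself. They do not exclude cheaper methods which compute the gain
$B^*\Pi$ without approximating $\Pi$.

\end{document}
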